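# The number of iterations of orthogonal multi-matching pursuit with Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal multi-matching pursuit, OMMP($M$), adds $M$ atoms to the support in each iteration. Xu proved under RIP that it recovers slowly-decaying $s$-sparse signals in $O(s/M)$ iterations if $M\le\sqrt s$, and in $O(\ln s)$ iterations if $M$ is a small multiple of $s$. In this paper, we ask how many Gaussian measurements are needed to finish in a prescribed number $t$ of iterations for all such signals in $\mathbb R^N$. For $M=s$, $N\ge s^3$ and $t\le\sqrt{\ln N}$, we show that the threshold has order $s\ln N\cdot\max\{1,s^{1/(2t-1)}/t\}$. We also find the order of the worst-case number of iterations for every $M\le s$. With $Cs\ln N$ measurements it is $s/M+\ln s/\ln\ln s$. The lower bounds hold for signals with entries $0$ and $1$.

## 1. Introduction

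### 1.1. Orthogonal Multi-matching Pursuit

Orthogonal multi-matching pursuit is a greedy method for finding a sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A$ is an $m\times N$ matrix with columns $a_1,\dots,a_N$. It starts from an initial feature set $\Lambda^0$, which is empty unless we say otherwise. Given $\Lambda^n$, OMMP($M$) computes
$$x^n=\operatorname*{argmin}_{\operatorname{supp}(z)\subset\Lambda^n}\|y-Az\|,\qquad r^n=y-Ax^n,\qquad h^n=A^Tr^n .$$
It then forms $\Lambda^{n+1}$ by adding the $M$ indices $j\notin\Lambda^n$ with the largest $|h^n_j|$. We say that $x$ is recovered within $t$ iterations if $x^n=x$ for some $n\le t$. Norms without a subscript are Euclidean or spectral.

The RIP constant $\delta_k$ is the least number such that $|\|Az\|^2-\|z\|^2|\le\delta_k\|z\|^2$ for all $k$-sparse $z$. For a fixed $C_0\ge1$, the *slowly-decaying* signals are
$$\Sigma_s(C_0)=\{x\in\mathbb R^N:\ \|x\|_0\le s,\ \ |x_i|\le C_0|x_j|\ \text{ for } i,j\in\operatorname{supp}(x)\}.$$

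The algorithm appears under several names in [8, 9, 14]. The sharp RIP condition for finding a correct atom in every iteration is given in [4, 16]. Building on Zhang's analysis of OMP [18], Xu [17] and Wang, Kwon, Li and Shim [15] obtained recovery in $O(s)$ iterations with an absolute RIP constant.

Xu also asked whether $O(s/M)$ iterations suffice for all $M\le s$. On $\Sigma_s(C_0)$ he proved this for $M\le\sqrt s$, and he proved the bound $O(\ln s)$ for $M=\alpha s$ with $\alpha$ small and fixed. Logarithmic bounds for such signals are also known for subspace pursuit [5] and CoSaMP [10]; see [3] for iteration counts of hard thresholding pursuit. In the negative direction, Rauhut [11] showed that the guarantees for thresholding and OMP with random Fourier samples cannot be made uniform in the signal.

### 1.2. Gaussian Matrices and Main Results

The Gaussian ensemble is the example offered in [17] for the hypotheses of its theorems, and it is the one used in the experiments there. For this ensemble one can spend measurements to save iterations. This suggests two questions.

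**Question 1.** *How many Gaussian measurements does OMMP($s$) need to recover every slowly-decaying signal within $t$ iterations?*

**Question 2.** *Is the logarithm in Xu's bound really present for a Gaussian matrix with $O(s\ln N)$ rows?*

From now on, $A$ has independent $\mathcal N(0,1/m)$ entries and $m\le N$. Let $H(M)$ be the least $t$ such that OMMP($M$) recovers every $x\in\Sigma_s(C_0)$ within $t$ iterations, however ties are broken. "With high probability" (w.h.p.) means with probability tending to $1$ as $s\to\infty$, uniformly in $m,N,M,t$.

Our first result answers Question 1.

**Theorem 1.** *There is $C_1=C_1(C_0)$ with the following property. Suppose that $N\ge s^3$, $m\ge C_1s\ln N$, and $t\ge1$ is an integer.*

*(i) If*
$$m\ \ge\ C_1\,\frac{s^{1+\frac1{2t-1}}\ln N}{\min\{t,\sqrt{\ln N}\}},$$
*then $H(s)\le t$ w.h.p.*

*(ii) If, with $c_0=10^{-4}$,*
$$m\ \le\ c_0\,\frac{s^{1+\frac1{2t-1}}\ln N}{t},$$
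*then w.h.p. there is an $s$-sparse $x\in\{0,1\}^N$ which OMMP($s$) does not recover within $t$ iterations.*

Thus one, two and three iterations require on the order of $s^2\ln N$, $s^{4/3}\ln N$ and $s^{6/5}\ln N$ measurements. The first of these is the familiar quadratic cost of thresholding.

We next allow any $M\le s$.

**Theorem 2.** *Suppose that $N\ge s^3$, $R:=m/(s\ln N)\ge C_1$ and $1\le M\le s$. Then w.h.p.*
$$H(M)\ \asymp\ \frac sM+\frac{\ln s}{\ln(R\ln s)},$$
*with constants depending only on $C_0$.*

In particular, we obtain the answer to Question 2.

**Corollary 1.** *Suppose in addition that $R$ stays bounded. Then w.h.p. $H(M)\asymp s/M+\ln s/\ln\ln s$. Hence $H(M)=O(s/M)$ if and only if $M=O(s\ln\ln s/\ln s)$. Moreover, w.h.p.*
$$\Big(\frac12-o(1)\Big)\frac{\ln s}{\ln\ln s}\ \le\ H(s)\ \le\ (1+o(1))\frac{\ln s}{\ln\ln s},$$
*and $H(s)=(\frac12+o(1))\ln s/\ln\ln s$ if $\ln N\ge\ln^2s$.*

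So, for Gaussian matrices, Xu's logarithm can be lowered by a factor $\ln\ln s$ and no further.

**Remark 1.** Here is an informal explanation of the exponent. Put $\delta^2=s\ln N/m$. In the worst case, the first iteration misses a fraction $\delta^2$ of the support. If every iteration did so, the exponent would be $1+1/t$. But the few remaining atoms are nearly orthogonal, and they can hide one another only through the atoms already selected. This is a second order effect, and its total size $\delta^2$ has to be shared among all later iterations. Each of them therefore misses a fraction of about $(\delta^2/t)^2$.

**Remark 2.** The bad signals depend on $A$. For a fixed $x\in\Sigma_s(C_0)$ and $m\ge C_1s\ln N$, w.h.p. $\|A^TAx-x\|_\infty<\frac12\min_{x_j\ne0}|x_j|$, so OMMP($s$) needs one iteration. Experiments with random signals do not measure $H(M)$.

**Remark 3.** The two parts of Theorem 1 match for $t\le\sqrt{\ln N}$. For larger $t$ they leave a gap of a factor $O(\sqrt{\ln s})$ in $m$, which we have not closed. This gap does not affect Theorem 2.

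**Remark 4.** We use the Gaussian conditioning method of Bolthausen [2] and Bayati and Montanari [1]. Comparison with a run whose correct choices are forced goes back to Tropp and Gilbert [12]. Lemma 3 below is the geometry behind the Brownian motion analysis of Fletcher and Rangan [7]. In [1, 7, 12] the signal is independent of the matrix, whereas here it may depend on the matrix.

## 2. Extension

The upper bounds follow from a more general statement, in which the initial feature set is arbitrary. It may depend on both $A$ and $x$.

**Theorem 3.** *There is $C_2=C_2(C_0)$ with the following property. Suppose that $N\ge s^2$, $R=m/(s\ln N)\ge C_2$, $1\le M\le s$, and*
$$R\cdot\min\{t,\sqrt{\ln N}\}\ \ge\ C_2\,M^{1/(2t-1)} .$$
*Then w.h.p. the following holds for all $\Lambda^0$ with $\#\Lambda^0\le s$ and all $x$ whose restriction to the complement of $\Lambda^0$ lies in $\Sigma_M(C_0)$: OMMP($M$) with initial feature set $\Lambda^0$ recovers $x$ within $t$ iterations.*

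**Remark 5.** When $R$ is bounded and $M=s$, the algorithm may select about $s\ln s/\ln\ln s$ atoms. The matrix has no RIP of that order with a fixed constant. The proof replaces RIP by estimates along the paths that the algorithm can actually follow.

## Appendix A. Lemmas

We write
$$L=\ln N,\qquad \varepsilon=\sqrt{L/m},\qquad \delta=\varepsilon\sqrt s=R^{-1/2}.$$
Throughout, $s$ is large and $\delta$ is below a small constant. The letter $C$ denotes constants that depend at most on $C_0$, and not on $C_1$ or $C_2$.

Let $P_n$ be the orthogonal projection onto $\operatorname{span}(A_{\Lambda^n})$, and put $P_n^\perp=I-P_n$ and $\rho_n=\|r^n\|$. A random vector is *standard in a subspace* if its law is $\mathcal N(0,P/m)$, where $P$ projects onto that subspace. Almost surely any $m$ columns of $A$ are independent, so $x^n=x$ whenever $\operatorname{supp}(x)\subset\Lambda^n$ and $\#\Lambda^n\le m$.

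We first recall two standard facts; see [6] and [13, Chapter 2].

**Lemma 1.** *(i) Let $G$ be a $p\times k$ matrix with independent $\mathcal N(0,1)$ entries. With probability at least $1-2e^{-u^2/2}$, all unit vectors $z$ satisfy $|\|Gz\|-\sqrt p|\le\sqrt k+u$.*

*(ii) Let $(X_j,X_j')$, $j\le k$, be independent centered Gaussian pairs with variances at most $1$. With probability at least $1-2e^{-\lambda}$,*
$$\Big|\sum_j(X_jX'_j-\mathbb EX_jX'_j)\Big|\le C(\sqrt{k\lambda}+\lambda).$$

By (i) and a union bound over supports, w.h.p.
$$\delta_k\le C\varepsilon\sqrt k\qquad\text{for all }k\le m/L. \tag{1}$$

Consider independent standard vectors $b_1,\dots,b_p$ in $\mathbb R^m$, independent of some initial data. We call them *free columns*. At first they are all *closed*. An *exploration* is a finite sequence of moves, each chosen as a function of the history so far. A move tosses a coin, or *opens* a column by revealing it, or *queries* a vector $r$ by revealing $\langle b_i,r\rangle$ for all closed $b_i$.

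**Lemma 2.** *Let $W$ be the span of the queries made so far. Given the history, the projections of the closed columns onto $W$ are known, and their projections onto $W^\perp$ are independent and standard in $W^\perp$.*

*If there are at most $t$ queries, then there is a $t\times p$ matrix $\Xi$ with independent $\mathcal N(0,1/m)$ entries such that the coordinates of any closed $b_i$ in the Gram–Schmidt basis of $W$ are the first entries of column $i$ of $\Xi$.*

*Proof.* We use induction on the moves. Tossing a coin or opening a column does not change the conditional law of the other columns. A query that enlarges $W$ reveals, for each closed column, one coordinate along a known unit vector of $W^\perp$. These coordinates are independent $\mathcal N(0,1/m)$ variables, independent of the history and of the remaining components. They form the next row of $\Xi$. Entries left undefined are filled with new independent variables. ∎

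**Lemma 3.** *Let $\Lambda^0\subset\Lambda^1\subset\cdots$ be any sets with $r^n=P_n^\perp y\neq0$. Put $W_n=\operatorname{span}(r^0,\dots,r^n)$ and $E_n=\operatorname{span}(A_{\Lambda^n})+\mathbb Rr^n$. Then $W_n\subset E_n$ and*
$$\operatorname{dist}(r^n,W_{n-1})^2=\rho_n^2\,(1-\rho_n^2/\rho_{n-1}^2).$$

*Proof.* For $l\le n$ we have $r^l-r^n\in\operatorname{span}(A_{\Lambda^n})$, which gives the inclusion. The space $W_{n-1}$ is spanned by $r^{n-1}$ and the differences $r^l-r^{n-1}$, $l<n-1$. These differences are orthogonal to both $r^{n-1}$ and $r^n$. Finally, $\langle r^n,r^{n-1}\rangle=\rho_n^2$. ∎

**Lemma 4.** *Let $\mathcal X\subset\mathbb R^m$ be a subspace of dimension $m'\ge0.9m$. Let $U$ be a fixed matrix with $p\le L$ independent columns in $\mathcal X$. Let $B=UY+G$ have $k\le s$ columns, where the columns of $G$ are independent, standard in $\mathcal X\ominus\operatorname{span}(U)$, and independent of $Y$. Put $Z=(U^TU)^{-1}$, and let $\widetilde Z$ be the inverse Gram matrix of $U$ after $\operatorname{span}(B)$ has been projected out. Then, with probability at least $1-2/N$,*
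$$\Big\|\widetilde Z-Z-\frac m{m'-k}YY^T\Big\|\le C\varepsilon\|Y\|^2 .$$

*Proof.* By the Schur complement formula, $\widetilde Z$ is the upper left block of the inverse Gram matrix of
$$[U,B]=[U,G]\begin{pmatrix}I&Y\\0&I\end{pmatrix}.$$
Hence $\widetilde Z=Z+Y(G^TG)^{-1}Y^T$. By rotation invariance, we may assume that only the first $p'=\min\{p,k\}$ columns of $Y$ are nonzero. The corresponding block of $(G^TG)^{-1}$ is the inverse Gram matrix of $p'$ columns of $G$ after the others have been projected out. These are independent standard vectors in a space of dimension $m'-k-(p-p')$. By Lemma 1(i), their Gram matrix is within $C\varepsilon$ of $\frac{m'-k}mI$. ∎

## Appendix B. Proofs of Theorem 3 and Theorem 1(i)

Theorem 1(i) is the case $M=s$, $\Lambda^0=\emptyset$ of Theorem 3, which we now prove.

We may assume $t\le\ln s$, since the hypothesis always holds for $t=\lfloor\ln s\rfloor$. The entries of $x$ on $\Lambda^0$ do not affect the residuals, so we set them to zero. We scale the other nonzero entries to have magnitudes in $[1,C_0]$.

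Put $K_n=\operatorname{supp}(x)\setminus\Lambda^n$, $k_n=\#K_n$, $D_n=K_n\setminus K_{n+1}$ for $n<t$, and $D_t=K_t$. We must exclude runs with $K_t\ne\emptyset$.

**Step 1. A finite family of patterns.** Assume (1), and consider a run with $K_t\neq\emptyset$. Round the entries of $x$ towards zero to the grid $N^{-5}\mathbb Z$. With the sets $\Lambda^n$ kept fixed, this changes each $h^n_j$ by at most $2N^{-4}$. Round the $M$th largest magnitude in the original $h^n$ to a point $\theta_n\in[0,N]\cap N^{-4}\mathbb Z$. With $\eta=3N^{-4}$, the rounded signal satisfies
$$|h^n_j|\ge\theta_n-\eta\quad(j\in\Lambda^{n+1}\setminus\Lambda^n),\qquad |h^n_j|\le\theta_n+\eta\quad(j\notin\Lambda^{n+1}). \tag{2}$$

A *pattern* consists of $\Lambda^0$, the rounded signal, the sets $K_0\supset\dots\supset K_t\ne\emptyset$, and $\theta_0,\dots,\theta_{t-1}$. There are at most $N^{16s}$ possible patterns. A pattern does not record the wrong atoms selected during the run.

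Fix a pattern, and from now on write $x$ for its signal. Define an *auxiliary run* as follows, for $n=0,\dots,t-1$.

1. Stop if $\rho_n<1/4$, or if $n\ge1$ and $\rho_n>\rho_{n-1}/2$. Otherwise call step $n$ *live*.
2. Among the indices $j\notin\Lambda^n\cup K_0$, call $j$ a *tie* if $||h^n_j|-\theta_n|\le\eta$. Let $F_n$ consist of those with $|h^n_j|>\theta_n+\eta$, together with the ties for which a fair coin shows heads.
3. Stop if $\#D_n+\#F_n\ne M$. Otherwise *complete* the step by setting $\Lambda^{n+1}=\Lambda^n\cup D_n\cup F_n$.

By (2), the sets of the true run are a possible outcome of the auxiliary run for its pattern, as long as the steps are live.

**Step 2. Estimates for one pattern.** Let $x_K$ denote $x$ with the entries outside $K$ set to zero. Put
$$\sigma_n=\|x_{K_n}\|,\qquad v_n=Ax_{K_n},\qquad \gamma_n=\sigma_{n+1}/\sigma_n,$$
so that $r^n=P_n^\perp v_n$. If $D_n\neq\emptyset$, define a unit vector $f_n\perp x$, supported in $K_n$, by
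$$\frac{x_{K_{n+1}}}{\sigma_{n+1}}=\gamma_n\frac{x_{K_n}}{\sigma_n}+\sqrt{1-\gamma_n^2}\;f_n . \tag{3}$$
Its restriction to $D_n$ has norm $\gamma_n$. If $D_n=\emptyset$, put $f_n=0$; then (3) still holds.

Let $\mathcal B_n$ be an orthonormal basis of $\{z:\operatorname{supp}(z)\subset D_n,\ z\perp x\}$. The sets $\mathcal B_0,\dots,\mathcal B_t$, the nonzero $f_n$, and the coordinate vectors $e_j$ with $j\notin\Lambda^0\cup K_0$ form an orthonormal basis of the vectors that vanish on $\Lambda^0$ and are orthogonal to $x$. Their images under $A$ are free columns, with initial data $(A_{\Lambda^0},v_0)$.

The auxiliary run is then an exploration. Step $n$ queries $r^n$, tosses the coins, opens the columns of $F_n$ and $A\mathcal B_n$, and finally opens $Af_n$.

Let $E_n'$ be the span of $E_n$, $A_{F_n}$ and $A\mathcal B_n$. Let $\pi_n$ be the norm of the projection of $Af_n$ onto $E_n'$, and put $\xi_n=\langle Af_n,P_nv_n\rangle/\|P_nv_n\|$, with $0/0=0$. We claim that the following hold with probability at least $1-N^{-40s}$.

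**(P1)** At every live step $n$, if $z\perp x$ vanishes on $\Lambda^n$ and has at most $s$ nonzero entries outside $K_0$, then
$$|\langle Az,r^n\rangle|\le C\delta\rho_n\|z\|,\qquad \operatorname{dist}(Az,E_n)\ge\|z\|/2 .$$

**(P2)** Summing over the completed steps,
$$\sum\pi_n^2\le C\delta^2(1+t^2/L),\qquad \sum\xi_n^2\le C\delta^2 .$$

We use Lemma 1(i) with $u=C\sqrt{sL}$. In (P1), $Az$ is a combination of at most $2s$ closed columns, and there are at most $N^{2s}$ choices of these. The first inequality follows from the norm bound for the corresponding submatrices of $\Xi$. For the second, Lemmas 2 and 3 show that the projections of the closed columns onto $E_n^\perp$ are conditionally independent and standard there. This space has dimension at least $m-(t+1)s-1\ge0.9m$.

For (P2), split $\pi_n^2$ along $W_n$ and $E_n'\ominus W_n$. The first parts add up to at most the sum of squares of $t$ fixed columns of $\Xi$. Given the history before $Af_n$ is opened, $m$ times the second part is a $\chi^2$ variable with at most $3ts$ degrees of freedom. Hence $m\sum\pi_n^2\le C(t^2s+sL)$ with the required probability.

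Finally, condition on the initial data, the coins, and all free columns except $Af_n,\dots,Af_{t-1}$. This determines $P_nv_n$, $\xi_0,\dots,\xi_{n-1}$, and whether step $n$ is completed. So $\xi_n$ is conditionally $\mathcal N(0,1/m)$ or zero, and $m\sum\xi_n^2$ is dominated by a $\chi^2_t$ variable. The claim follows.

**Step 3. All outcomes of all patterns.** Let $J$ be the total number of ties. At a live step, Lemmas 2 and 3 show that the $h_j^n$ with $j\notin\Lambda^n\cup K_0$ are conditionally independent Gaussians, with standard deviation at least $1/(5\sqrt N)$. Each index is therefore a tie with probability at most $N^{-3}$, and
$$\mathbb E\,4^J\le(1+3N^{-3})^{Nt}\le2^t .$$

Given $A$, an outcome with $J$ ties has probability $2^{-J}$. Call an outcome bad if it violates (P1) or (P2). By the Cauchy–Schwarz inequality,
$$\mathbb P(\text{some possible outcome is bad})\le\mathbb E\big[2^J\mathbf 1_{\rm bad}\big]\le2^{t/2}N^{-20s}.$$
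Summing over patterns, we find that w.h.p. (P1) and (P2) hold for every possible outcome of every pattern. The rest of the proof is deterministic.

**Step 4. The true run stays live.** Take a true run with $K_t\ne\emptyset$, together with its rounded signal. We show by induction that step $n$ is live and that
$$\sigma_n/4\le\rho_n\le2\sigma_n. \tag{4}$$
The upper bound in (4), and the case $n=0$, follow from (1). Note that $\sigma_n\ge1$.

Suppose the assertion holds for $n$. Since $\#F_n=M-k_n+k_{n+1}$ and $k_n\le M$, we have $k_{n+1}/\#F_n\le k_n/M$. By (P1), $\|h^n_{F_n}\|\le C\delta\rho_n$. By (2), each $|h_i^n|$ with $i\in K_{n+1}$ is at most $\min_{j\in F_n}|h_j^n|+2\eta$. As $\eta\le\delta\rho_n/\sqrt M$, we get
$$\|h^n_{K_{n+1}}\|\le C\delta\rho_n\sqrt{k_n/M}.$$
Take the inner product of (3) with $h^n$, and use $\langle h^n,x_{K_n}\rangle=\rho_n^2$ and (4). This gives
$$\gamma_n\le C\delta\sqrt{k_n/M}+C\,\frac{|\langle Af_n,r^n\rangle|}{\sigma_n}. \tag{5}$$
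In particular $\gamma_n\le C\delta\le1/16$, by (P1).

Now let $z$ be supported in $K_n\cup F_n$. Write $z=\lambda x_{K_n}+z'$ with $z'\perp x$, and put $w=P_n^\perp Az$. Then
$$\|w\|^2=\big(\lambda\rho_n+\langle Az',r^n\rangle/\rho_n\big)^2+\operatorname{dist}(Az',E_n)^2 .$$
So (P1) and (4) yield
$$\|z'\|\le2\|w\|,\qquad|\lambda|\sigma_n\le8\|w\|,\qquad\|z\|\le10\|w\|. \tag{6}$$
The residual $r^{n+1}$ is such a $w$, with $z=x$ on $K_{n+1}$. Hence
$$\sigma_{n+1}\le|\lambda|\sigma_{n+1}+\|z'\|\le(8\gamma_n+2)\rho_{n+1}\le4\rho_{n+1}.$$
Also $\rho_{n+1}\le2\sigma_{n+1}\le8\gamma_n\rho_n\le\rho_n/2$. This completes the induction.

**Step 5. The second order estimate.** Put $p_n=\|P_nv_n\|/\sigma_n$. By (1), $|\langle Af_n,v_n\rangle|\le C\delta\sqrt{k_n/M}\,\sigma_n$. Since $r^n=v_n-P_nv_n$, inequality (5) gives
$$\gamma_n\le C\delta\sqrt{k_n/M}+C|\xi_n|\,p_n . \tag{7}$$

To bound $p_{n+1}$, let $\nu$ be the component of $Af_n$ orthogonal to $E_n'$. Then $w:=P_{n+1}\nu$ equals $P_n^\perp Az$ for some $z$ supported in $D_n\cup F_n$. Such a $z$ is a combination of $x_{K_n}$, $f_n$, $\mathcal B_n$ and the $e_j$ with $j\in F_n$. The matrix $A$ maps all of these except $f_n$ into $E_n'$. Therefore, by (6),
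$$\|w\|^2=\langle\nu,Az\rangle=\langle z,f_n\rangle\|\nu\|^2\le4\gamma_n\|z\|\le40\gamma_n\|w\|.$$
Applying $P_{n+1}A$ to (3), we obtain
$$p_{n+1}\le\pi_n+42\gamma_n. \tag{8}$$

Set $\bar\gamma=\gamma_1+\dots+\gamma_{t-1}$. We have $\sqrt{k_n/M}\le\sigma_n/\sqrt M\le C_0(C\delta)^n$. Summing (7), and using the Cauchy–Schwarz inequality, (8) and (P2), we get
$$\bar\gamma\le C\delta^2+C\delta\big(\delta(1+t/\sqrt L)+\gamma_0+\bar\gamma\big).$$
Hence $\bar\gamma\le C\delta^2(1+t/\sqrt L)$.

Let $\tau=\min\{t,\sqrt L\}$. The inequality of arithmetic and geometric means gives $\gamma_1\cdots\gamma_{t-1}\le(C\delta^2/\tau)^{t-1}$. Since $\tau\le2^{2t-1}$,
$$1\le\sigma_t^2\le C_0^2M\,(C\delta)^2(C\delta^2/\tau)^{2t-2}\le M\,(C'\delta^2/\tau)^{2t-1}$$
for some $C'=C'(C_0)$. This says that $R\tau\le C'M^{1/(2t-1)}$, which contradicts the hypothesis if $C_2>C'$. ∎

## Appendix C. Proof of Theorem 1(ii)

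We build a support in layers $D_0,\dots,D_t$, so that the only correct atoms found in step $n$ are those of $D_n$. The layers $D_1,\dots,D_t$ are fixed in advance. The layer $D_0$ is chosen after looking at $A$, so that the tail sums of the other layers become nearly orthogonal once $D_0$ is projected out.

The hypothesis reads $(t/(c_0\delta^2))^{2t-1}\le s$. It implies $t^{2t-1}\le s$, and hence
$$t^t\le\sqrt{st},\qquad t\le\ln s,\qquad t\le L/(5\ln L),\qquad t^2\varepsilon=o(1).$$
Put $q=\lfloor t/(c_0\delta^2)\rfloor$, $\sigma_l=q^{t-l}$ for $1\le l\le t$, and $\sigma_{t+1}=0$. Then
$$\sigma_1^2\le c_0\delta^2s,\qquad t/q\le2c_0\delta^2. \tag{9}$$

Fix sets $K_1\supset\dots\supset K_{t+1}=\emptyset$ with $\#K_l=\sigma_l^2$. Put $D_l=K_l\setminus K_{l+1}$ and $v_l=\sum_{i\in K_l}a_i$. Split the indices outside $K_1$ into a *pool* of size $\lfloor N^{0.6}\rfloor$ and the remaining *outer* indices.

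**Step 1. Choice of $D_0$.** Let $V=[v_1/\sigma_1,\dots,v_t/\sigma_t]$ and $Z=(V^TV)^{-1}$. The rows of $V$ are independent with covariance $\Gamma/m$, where $\Gamma_{ll'}=q^{-|l-l'|}$. The matrix $\Gamma^{-1}$ is tridiagonal, with entries $-q/(q^2-1)$ next to the diagonal, and $\|\Gamma^{-1}-I\|\le C/q$. By Lemma 1(i), w.h.p. $\|Z-\Gamma^{-1}\|\le C\varepsilon$. Thus
$$\|Z-I\|\le C\delta,\qquad\sum_{l<l'}|Z_{ll'}|\le\frac{2t}q+Ct(t-1)\varepsilon\le5c_0\delta^2 . \tag{10}$$
For the last inequality, note that $t\ge2$ forces $\delta^2\ge s^{-1/3}$, so that $\varepsilon\le\delta^2s^{-1/3}$.

For $j$ in the pool, write $a_j=V\mathbf c_j+a_j^\perp$ with $a_j^\perp\perp\operatorname{span}(V)$. Given $V$, all these components are independent, and $\mathbf c_j\sim\mathcal N(0,Z/m)$.

Put $\beta=\varepsilon/10$. A *type* is one of the $2t^2$ vectors $\pm\beta e_l$ and $\beta(\pm e_l\pm e_{l'})$, $l\ne l'$, in $\mathbb R^t$. We say that $j$ has type $g$ if $\|\mathbf c_j-g\|_1\le\beta/20$. This ball contains a cube of side $\beta/(10t)$, on which the density of $\mathbf c_j$ is at least $(m/7)^{t/2}N^{-1/80}$. So each type has probability at least
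$$t^{-t}N^{-1/80}\ge N^{-0.2}.$$
Since $s\le N^{1/3}$, Chernoff's bound shows that w.h.p. each type occurs at least $s$ times in the pool.

Starting from $D_0=\emptyset$, we add unused pool indices to $D_0$. With $d=\#D_0$, define
$$u=\sigma_1e_1+\sum_{j\in D_0}\mathbf c_j,\qquad \Delta=\Big(1-\frac dm\Big)Z+\sum_{j\in D_0}\mathbf c_j\mathbf c_j^T,\qquad \Phi=\beta\|u\|_1+\sum_{l<l'}|\Delta_{ll'}| .$$
We make the following moves as long as one of them applies.

- If $|u_l|\ge\beta$, add an index of type $-\operatorname{sign}(u_l)\beta e_l$.
- If $|\Delta_{ll'}|\ge2\beta^2$ with $l<l'$, add two indices, of the opposite types $\pm\beta(e_l-\operatorname{sign}(\Delta_{ll'})e_{l'})$.

If each $\mathbf c_j$ equalled its type and the factor $1-d/m$ were constant, a move would lower $\Phi$ by $\beta^2$ per added index. The error per index is at most
$$\frac{\beta^2}{20}+\frac{\beta^2}{10}+\frac{\beta^2}{800}+\frac1m\le\frac{\beta^2}2 .$$
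By (9) and (10), the procedure therefore ends with
$$d\le\frac{2\sigma_1}\beta+\frac{10c_0\delta^2}{\beta^2}\le(20\sqrt{c_0}+1000c_0)s\le\frac s2 .$$
At the end, $\|u\|_\infty<\beta$ and $|\Delta_{ll'}|<2\beta^2$ for $l\ne l'$. Each index changes $u_1$ by at most $2\beta$, so also $d\ge\sigma_1/\varepsilon\ge\sqrt s$.

Let $x$ be the indicator vector of $D_0\cup K_1$. It is $s$-sparse, and
$$v_0:=y=Vu+\sum_{j\in D_0}a_j^\perp .$$
We have $\|Vu\|\le2\beta\sqrt t$, and the choice of $D_0$ did not involve the vectors $a_j^\perp$. Hence, w.h.p., $d/2\le\rho_0^2\le2d$, and for all $j\in D_0$,
$$h_j^0=\langle V\mathbf c_j,Vu\rangle+\|a_j^\perp\|^2+\Big\langle a_j^\perp,\sum_{i\in D_0\setminus\{j\}}a_i^\perp\Big\rangle\ge1-o(1)-C\delta\ge\frac12. \tag{11}$$
It also follows that
$$\sigma_1^2/\rho_0^2\le2\sigma_1\varepsilon\le\delta^2,\qquad|\langle y,v_l\rangle|\le\varepsilon\sqrt t\,\sigma_l\le\varepsilon\rho_0\sigma_l/10\quad(1\le l\le t). \tag{12}$$

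**Step 2. A forced run.** For $0\le n<t$, define $\Lambda^{n+1}=\Lambda^n\cup D_n\cup F_n$, where $F_n$ consists of the $s-\#D_n$ outer indices $j\notin\Lambda^n$ with the largest $|h_j^n|$. We shall show that w.h.p. this is the run of OMMP($s$). Since $K_t$ is disjoint from $\Lambda^t$, that proves the theorem.

For $l\ge1$, let $\mathcal B_l$ be an orthonormal basis of the vectors supported in $D_l$ with zero sum. The outer columns and the $A\mathcal B_l$ are free columns, with $V$ and the pool columns as initial data. Step $n$ queries $r^n$, and then opens the columns of $F_n$ and, if $n\ge1$, those of $A\mathcal B_n$. W.h.p. all columns of $\Xi$ have norm at most $2\varepsilon$. Thus every column $b$ that is closed at the start of step $n$ satisfies
$$|\langle b,r^n\rangle|\le2\varepsilon\rho_n\le2\varepsilon\rho_0\le2\delta. \tag{13}$$

**Step 3. The tails stay nearly orthogonal.** For $1\le n<t$, let $Z_n$ be the inverse Gram matrix of the vectors $P_n^\perp v_l/\sigma_l$, $n\le l\le t$. For a symmetric matrix, let $\alpha$ be the largest distance of a diagonal entry from $1$, and let $\omega$ be the largest magnitude of an off-diagonal entry. We claim that w.h.p.
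$$\alpha(Z_n)\le C\delta,\qquad\omega(Z_n)\le C\delta\varepsilon\qquad(1\le n<t). \tag{14}$$

We argue by induction. In the estimates for a single step we use only the weaker bounds $\alpha\le1/20$ and $\omega\le\varepsilon$. These keep the matrices within $1/10$ of $I$, so the constants do not depend on $n$. We split step $n$ into two stages.

*First stage.* For $n=0$, project out $A_{D_0}$. For $n\ge1$, project out $P_n^\perp(v_n-v_{n+1})$. Let $\mathcal X$ be the orthogonal complement of everything projected out so far. Let $U$ consist of the projections onto $\mathcal X$ of the $v_l/\sigma_l$ with $l>n$, and put $Z_n'=(U^TU)^{-1}$.

For $n=0$, apply Lemma 4 to $V$ and $Y=(\mathbf c_j)_{j\in D_0}$. Since $\|Y\|^2\le4\beta^2d\le\delta^2$, we get
$$\Big\|Z_0'-\frac m{m-d}\Delta\Big\|\le C\delta^2\varepsilon .$$
So $Z_0'$ satisfies the bounds in (14).

For $n\ge1$, change the first basis vector from $v_n/\sigma_n$ to $(v_n-v_{n+1})/\sigma_n$ and use the Schur complement formula. It shows that $Z_n'$ is obtained from $Z_n$ by adding $1/q$ times row and column $n$ to row and column $n+1$, and then deleting row and column $n$. Hence
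$$\alpha(Z_n')\le\alpha(Z_n)+C/q,\qquad\omega(Z_n')\le(1+1/q)\,\omega(Z_n). \tag{15}$$

*Second stage.* Project out the $k\le s$ free columns opened in step $n$. Condition on the history just after the query $r^n$. By Lemmas 2 and 3, for each such column $b$ the vector $P_n^\perp b$ equals $\langle b,r^n\rangle r^n/\rho_n^2$ plus a standard vector in $E_n^\perp$. These standard vectors are independent.

The projection of $r^n$ onto $\mathcal X$ is $\sigma_{n+1}Ue_{n+1}$. In particular, $\mathcal X\ominus\operatorname{span}(U)\subset E_n^\perp$. So the projections of the new columns onto $\mathcal X$ have the form $UY+G$ of Lemma 4. The columns of $Y$ are independent, with laws
$$\mathcal N\Big(\mu_be_{n+1},\ \frac1m\big(Z_n'-\kappa e_{n+1}e_{n+1}^T\big)\Big),\qquad\mu_b=\frac{\sigma_{n+1}\langle b,r^n\rangle}{\rho_n^2},\quad\kappa=\frac{\sigma_{n+1}^2}{\rho_n^2}.$$
Thus the bias caused by greedy selection affects only one diagonal entry of $\mathbb E\,YY^T$.

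Put $\zeta_0=\delta$ and $\zeta_n=\delta/t$ for $n\ge1$. We have $\kappa\le\delta^2$ for $n=0$, by (12), and $\kappa\le2/q^2$ for $n\ge1$. By (13),
$$\mu^2:=\sum_b\mu_b^2\le4\delta^2\kappa\le\zeta_n^2 .$$
Apply Lemma 1(ii) and the Gaussian tail bound with $\lambda=L/t$. Except with probability $Ct^2L^{-5}$, every entry of
$$YY^T-\mu^2e_{n+1}e_{n+1}^T-\frac km\big(Z_n'-\kappa e_{n+1}e_{n+1}^T\big)$$
has magnitude at most
$$C\mu\varepsilon+C\,\frac{\sqrt{sL/t}+L/t}m\le C\zeta_n\varepsilon .$$
Since $s/m=\delta^2/L\le\zeta_n$ and $t\varepsilon\le1$, this also gives $\|Y\|^2\le C\zeta_n$. Lemma 4 now yields
$$\alpha(Z_{n+1})\le\alpha(Z_n')+C\zeta_n,\qquad\omega(Z_{n+1})\le(1+2s/m)\,\omega(Z_n')+C\zeta_n\varepsilon. \tag{16}$$

We have $\sum\zeta_n\le2\delta$, $t/q\le\delta^2$ and $(1+1/q)^t(1+2s/m)^t\le2$. So (15) and (16) prove (14). The total failure probability in these stages is $O(t^3L^{-5}+t/N)=o(1)$.

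Since $t^2\varepsilon=o(1)$, a Neumann series about the diagonal shows that the Gram matrices $Z_n^{-1}$ also satisfy (14). In particular, $\rho_n^2=(1+O(\delta))\sigma_n^2$ for $1\le n<t$. Together with (12), this gives
$$\rho_n\le\rho_{n-1}/10\quad(1\le n<t),\qquad|\langle r^n,v_l\rangle|\le\varepsilon\rho_n\sigma_l/10\quad(0\le n<l\le t). \tag{17}$$

**Step 4. The forced choices are the greedy ones.** We examine the four kinds of indices outside $\Lambda^n$, for all $n<t$.

*(a) Later layers.* For $i\in D_l$ with $l\ge1$, write
$$a_i=\frac{v_l-v_{l+1}}{\sigma_l^2-\sigma_{l+1}^2}+A\varphi_i,\qquad\varphi_i\in\operatorname{span}(\mathcal B_l),\quad\|\varphi_i\|\le1 .$$
If $l\ge n$, then $A\varphi_i$ is independent of $r^n$. So $|\langle A\varphi_i,r^n\rangle|\le\varepsilon\rho_n$ for all such $i$ and $n$, except with probability $2stN^{-1/2}=o(1)$. Since $\sigma_l-\sigma_{l+1}\ge1$, (17) gives
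$$|h_i^n|\le1.1\,\varepsilon\rho_n\qquad(i\in K_{n+1}).$$

*(b) The current layer.* For $n\ge1$ and $i\in D_n$, the same decomposition gives
$$h_i^n\ge\frac{\rho_n^2-\varepsilon\rho_n\sigma_{n+1}/10}{\sigma_n^2}-\varepsilon\rho_n\ge\frac12 .$$
For $n=0$ this is (11).

*(c) Unused pool indices.* Let $w$ be the unit vector along the component of $r^n$ orthogonal to $\operatorname{span}(V)$. Then
$$|h_j^n|^2/\rho_n^2\le\|V\mathbf c_j\|^2+\langle a_j^\perp,w\rangle^2 .$$
Given $V$ and all the $\mathbf c_i$, the vector $a_j^\perp$ is independent of the forced run if $j\notin D_0$. So, for each pool index $j$,
$$\mathbb P\big(j\notin D_0,\ |h_j^n|>1.12\,\varepsilon\rho_n\big)\le\mathbb P\big(\chi^2_{t+1}>1.12^2L\big)\le N^{-0.62},$$
because $t=o(L)$. A union bound over $tN^{0.6}$ pairs shows that w.h.p. none of these events occurs.

*(d) Outer indices.* At least $N/2$ outer indices lie outside $\Lambda^n$. By Lemmas 2 and 3 and (17), their correlations $h_j^n$ are conditionally independent Gaussians with variance at least $0.99\rho_n^2/m$. A nonzero mean only increases the two-sided tail of a Gaussian. So each of them exceeds $1.13\,\varepsilon\rho_n$ in magnitude with probability at least $N^{-0.65}$. Since $s\le N^{1/3}$, Chernoff's bound shows that w.h.p. at least $s$ of them do so in every step. By (13), all of them are below $1/2$ in magnitude.

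By (a)–(d), the $s$ largest magnitudes outside $\Lambda^n$ are exactly those indexed by $D_n\cup F_n$. Hence the forced run is the run of OMMP($s$). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $t_*=\ln s/\ln(R\ln s)$.

We begin with the upper bound. Scale $x$ so that its nonzero magnitudes lie in $[1,C_0]$, and use the notation $K_n,k_n,\sigma_n$ of Appendix B. By (1), we may assume that $\delta_k\le0.1$ for $k\le(2C_0^2+2)s$.

Suppose that $k_n>M$ and $nM\le2C_0^2s$. Then
$$0.9\,\sigma_n^2\le\rho_n^2=\langle h^n,x_{K_n}\rangle\le\|h^n_{K_n}\|\,\sigma_n,$$
so $\|h^n_{K_n}\|^2\ge0.81k_n$. The set $T$ selected in this step therefore has $\|h_T^n\|^2\ge0.81M$. Projecting $r^n$ onto $\operatorname{span}(A_T)$ gives, as in [17, Lemma 2],
$$\rho_n^2-\rho_{n+1}^2\ge\|h_T^n\|^2/1.1\ge0.7M .$$
Since $\rho_0^2\le1.1C_0^2s$, we reach $k_{n_0}\le M$ for some $n_0\le2C_0^2s/M$.

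Now apply Theorem 3 with $\lceil2C_0^2\rceil s$ in place of $s$, initial feature set $\Lambda^{n_0}$, and $t=\lceil4t_*\rceil$. We have $M^{1/(2t-1)}\le(R\ln s)^{1/4}$. If $R\ge\ln s$, this is at most $\sqrt R$. Otherwise it is at most $\sqrt{\ln s}\le\min\{t,\sqrt L\}$. In both cases the hypothesis of Theorem 3 holds when $C_1$ is large. Thus w.h.p.
$$H(M)\le2C_0^2s/M+\lceil4t_*\rceil .$$

For the lower bound, clearly $H(M)\ge s/M$. So we may assume $s/M<t_*/12$. Then $M\ge s/\ln s\ge\sqrt s$, and $t:=\lfloor t_*/12\rfloor\ge1$. Moreover,
$$c_0M^{1/(2t-1)}\ge c_0s^{1/(4t)}\ge c_0(R\ln s)^3\ge Rt\,s/M .$$
This is the hypothesis of Theorem 1(ii) with $M$ in place of $s$. Since $\Sigma_M(1)\subset\Sigma_s(C_0)$, we get $H(M)\ge t+1\ge t_*/12$ w.h.p. ∎

*Proof of Corollary 1.* The first two assertions follow from Theorem 2. For fixed $a>0$ and $t=\lceil a\ln s/\ln\ln s\rceil$, we have
$$s^{1/(2t-1)}=(\ln s)^{1/(2a)+o(1)},\qquad t=(\ln s)^{1+o(1)} .$$
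So Theorem 1(ii) applies if $a<1/2$. Theorem 1(i) applies if $a>1$, and it applies for all $a>1/2$ when $\sqrt L\ge\ln s$. ∎
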